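# Finding the Material Subspace of a Semiparametric Inner Envelope: Polynomial Time and Near-Minimax Rates for Bounded Material Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Kang and Liu defined the inner envelope of a multivariate regression without a linear model or normal errors. Its main ingredient is a smallest subspace whose removal leaves the $r$ responses independent of the regressors. Estimating this material subspace is a non-convex problem in about $kr$ variables, where $k$ is its dimension. We show that for fixed $k$ it can be estimated with polynomially many real arithmetic operations, without a starting value and without removing extra directions. The key fact is that a random family with $O(k^2)$ parameters can match the global minimum of a kernel dependence criterion, up to a change of bandwidth depending only on $k$. Under moment conditions alone, this gives an oracle inequality with a remainder of order $1/n$ in any dimension. A second estimator applies when $n\ge r$, the responses have sub-exponential projections, and moments up to a fixed order $D$ identify the subspace with strength $\kappa$. Orders $D\ge4$ need one more moment bound. Up to logarithmic factors, it costs $n^2r$ operations and attains the minimax squared error $r^{\lceil D/2\rceil}/(n\kappa)$.

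## 1. Introduction

### 1.1 Background

Envelope methods [4] reduce the responses of a multivariate regression by setting aside combinations that the regressors do not affect. The inner envelope of Su and Cook [21] can yield gains when the original envelope yields none. Both were developed for normal linear models. Ma, Kang and Liu [17] showed that the inner envelope can be defined by independence conditions alone. Its main object is then a subspace $\mathcal M\subseteq\mathbb R^r$ of smallest dimension such that
$$Q_{\mathcal M}Y\ \text{ is independent of }\ X, \tag{1}$$
where $Q_{\mathcal M}$ projects onto $\mathcal M^\perp$. We call $\mathcal M$ a *material subspace* and write $k$ for its dimension. The rest of the inner envelope is a splitting of $\mathcal M$ into two parts.

Envelopes are most useful when $r$ is large and $k$ is small. In that regime, it is not known whether $\mathcal M$ can be computed or how many observations it requires. The estimators in [17] are global minimizers or roots of nonlinear functions of about $kr$ variables. Their theory fixes $r$ and $k$, and it does not show that the proposed iterations find the right solution. Exhaustive search takes time exponential in $r$. Other envelope algorithms [5] and nonparametric envelopes [10] work with a mean function and a covariance matrix, which do not determine (1).

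Problem (1) also arises in stationary subspace analysis [24], fair principal component analysis and concept erasure. Dependence in the mean can be removed in closed form [2]. For higher moments, the available methods are convex relaxations [18], local searches on a manifold [16], and algebraic methods for generic coefficients [15].

### 1.2 Our Contributions

We answer both questions for fixed $k$. All our estimators remove at most $k$ directions. None of them needs a model for the regression, a density, or smoothness in $X$.

1. **Global optimization.** For any data set and any polynomial kernel with nonnegative coefficients, we find a subspace that matches the global minimum of the dependence criterion after the bandwidth is widened by a factor depending only on $k$ (Theorem 1). The running time is linear in $r$.
2. **Dependence of all orders.** Under moment conditions, we obtain an oracle inequality with a remainder of order $1/n$ that is free of both dimensions (Theorem 2). It does not require $\mathcal M$ to exist or be unique. With an exponential moment and a characteristic kernel, $k$ can also be estimated consistently.
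3. **The minimax rate.** For dependence up to a fixed order $D$, under the tail conditions of Assumption 2 and for $n\ge r$, we attain the minimax rate up to logarithms (Theorems 3 and 4). When means and covariances identify $\mathcal M$ with constant strength, about $r$ observations suffice.

A standard reduction shows that the running time cannot also be polynomial in $k$ unless NP = RP.

Our work draws on several earlier ideas. Restriction to a random low-dimensional subspace is standard in exact polynomial factorization [12]. Combining a random sketch with a solver for polynomial systems comes from low-rank approximation [19], and random features for dot-product kernels come from [13]. Our matrix U-statistics are modeled on those of Damian, Lee and Bruna [6]. They obtain sample size $r^{D/2}$ in Gaussian multi-index models, where the relevant tensors are supported on the unknown subspace. Under (1) the tensors only have low *slice rank* [20]. Our screening step is a noisy, algorithmic relative of exact results on slice decompositions [11, 14] and of polynomial regularization [7].

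Section 2 reviews the model. Section 3 gives the global algorithm, and Section 4 the minimax theory. Section 5 treats the splitting of $\mathcal M$, dimension selection and growing $k$. Section 6 discusses limitations, and Section 7 contains the proofs.

## 2. Preliminaries

### 2.1 Notation

For a subspace $\mathcal S$, let $P_{\mathcal S}$ be its orthogonal projection and let $Q_{\mathcal S}=I-P_{\mathcal S}$. The norm $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ is the operator norm. Put ${\rm dist}(\mathcal S,\mathcal S')=\|P_{\mathcal S}-P_{\mathcal S'}\|$. The order $\preceq$ is the positive semidefinite order. The tensor $(A_1\otimes\cdots\otimes A_j)T$ is obtained by applying $A_i$ to the $i$th slot of $T$.

A primed random variable is an independent copy. We write $\mathcal{CN}(0,A)$ for the law of $(Z+\sqrt{-1}\,Z')/\sqrt2$, where $Z\sim\mathcal N(0,A)$.

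Running times count operations on real numbers. An arithmetic operation, a comparison, a normal draw and a kernel evaluation each count as one. An eigendecomposition of order $s$ counts as $s^3$, and finding the real roots of a univariate polynomial counts as a fixed power of its degree.

### 2.2 Review: The Semiparametric Inner Envelope

The model of [17] is an orthogonal decomposition $\mathbb R^r=\mathcal S_1\oplus\mathcal S_2\oplus\mathcal S_3$ with the following properties.

**Condition 1.** $P_{\mathcal S_3}Y$ is independent of $X$.

**Condition 2.** $P_{\mathcal S_1}Y$ and $Q_{\mathcal S_1}Y$ are independent given $X$.

The subspace $\mathcal S_3$ is taken to have the largest possible dimension, so $\mathcal M=\mathcal S_1\oplus\mathcal S_2$ is a material subspace. Together, the conditions imply that $P_{\mathcal S_3}Y$ is independent of $(P_{\mathcal S_1}Y,X)$. This is the basis of the moment estimator in [17].

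### 2.3 Problem: Failure of Spectral and Local Methods

Let $X$ be uniform on $\{0,1,2\}$ and let $Y\mid X=x\sim\mathcal N(0,I_3+A_x/4)$, where
$$A_0=0,\qquad t^{\mathsf T}A_1t=2t_1(t_1+t_2),\qquad t^{\mathsf T}A_2t=2\varepsilon t_1t_3,\qquad 0<\varepsilon\le1.$$
Both forms vanish on exactly one plane, $\{t_1=0\}$, so $\mathcal M={\rm span}(e_1)$. Three natural methods fail here.

- The conditional mean is zero, so it carries no information.
- With $\bar A$ the average of the $A_x$, the vector $e_1$ is not an eigenvector of $\sum_x(A_x-\bar A)^2$.
- For small $\varepsilon$, the criterion $\sum_x\|Q_{\mathcal S}(A_x-\bar A)Q_{\mathcal S}\|^2$ has a spurious local minimum near the line through $(1,1,0)^{\mathsf T}$.

The difficulty is that $X$ affects the covariances between $P_{\mathcal M}Y$ and $Q_{\mathcal M}Y$. The moment tensors therefore spread outside $\mathcal M$.

## 3. A Global Approach to the Inner Envelope

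### 3.1 The dependence criterion

Let $\psi$ map the regressors into the unit ball of a separable Hilbert space. We observe $2n$ independent copies of $(X,Y)$ and set $\zeta_l=\{\psi(X_l)-\psi(X_{n+l})\}/2$. This gives $n$ independent copies of $(Y,\zeta)$, with $\|\zeta\|\le1$. For $A\succeq0$, define
$$T_j={\rm E}(Y^{\otimes j}\otimes\zeta)=\tfrac12{\rm Cov}\{Y^{\otimes j},\psi(X)\},$$
$$G_j(A)=\|(A^{1/2})^{\otimes j}T_j\|^2={\rm E}\{(Y^{\mathsf T}AY')^j\langle\zeta,\zeta'\rangle\}.$$
Thus $G_j(Q_{\mathcal S})$ measures the dependence of order $j$ that remains after $\mathcal S$ is removed.

Call $\psi$ *characteristic* if the only integrable $f$ with ${\rm E}f(X)=0$ and ${\rm E}\{f(X)\psi(X)\}=0$ is $f=0$. The indicator features of a categorical $X$ are an example.

**Lemma 1.** *If $0\preceq A\preceq A'$, then $G_j(A)\le G_j(A')$. If $Q_{\mathcal S}Y$ is independent of $X$, then $G_j(Q_{\mathcal S})=0$ for all $j$. The converse holds if $\psi$ is characteristic and $Y$ has a finite moment generating function near zero.*

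By monotonicity, enlarging an estimate to dimension exactly $k$ preserves all our bounds on the criterion. We do this whenever we discuss distances between subspaces.

### 3.2 Global minimization by random slicing

Let $y_1,\dots,y_N\in\mathbb R^r$, and let $K_1,\dots,K_D$ be positive semidefinite $N\times N$ matrices, given with their square roots. Consider
$$G(A)=\sum_{j=1}^D\sum_{l,l'=1}^NK_j(l,l')\,(y_l^{\mathsf T}Ay_{l'})^j. \tag{2}$$
This has the form $\sum_j\|(A^{1/2})^{\otimes j}\tilde T_j\|^2$ for tensors $\tilde T_j$, so it is monotone as in Lemma 1. With independent $\xi_j\sim\mathcal{CN}(0,K_j)$, define a random map from $\mathbb C^r$ to $\mathbb R^r$ by
$$g(t)={\rm Re}\sum_{j=1}^D\sqrt{\frac{j}{(j-1)!}}\sum_{l=1}^N\xi_j(l)\,(y_l^{\mathsf T}t)^{j-1}y_l. \tag{3}$$

**Algorithm 1 (random slicing).** The inputs are $G$, $k$, a level $\epsilon>0$ and a failure probability $\alpha\le1/2$. Repeat the following steps $\lceil(4\cdot9^D)^k\log(1/\alpha)\rceil$ times.

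1. Draw independent copies $g^{(1)},\dots,g^{(k)}$ of $g$. Draw $r\times(k+2)$ matrices $H_1,\dots,H_k$ with independent $\mathcal{CN}(0,1)$ entries.
2. For unknowns $\lambda_1,\dots,\lambda_k\in\mathbb C^{k+2}$, define $R_0=I$ and
$$g_m=R_{m-1}\,g^{(m)}(R_{m-1}H_m\lambda_m),\qquad R_m=R_{m-1}-g_mg_m^{\mathsf T}/\|g_m\|^2.$$
3. For $m=0,\dots,k$, decide whether some value of the unknowns makes $g_1,\dots,g_m$ nonzero and $G(6^{-k}R_m)\le\epsilon$. If so, return their span.

**Theorem 1.** *Algorithm 1 uses at most $9^{kD}(2D)^{Ck^3}N^2r\log(1/\alpha)$ operations, where $C$ is an absolute constant. Any output $\hat{\mathcal S}$ has dimension at most $k$ and satisfies*
$$G(6^{-k}Q_{\hat{\mathcal S}})\le\epsilon.$$
*If some subspace $\mathcal S$ of dimension at most $k$ has $G(Q_{\mathcal S})\le\epsilon$, then there is an output with probability at least $1-\alpha$.*

The search has $2k(k+2)$ real unknowns, whatever $r$ is. For fixed $D$, the bound gives $G(Q_{\hat{\mathcal S}})\le6^{kD}\epsilon$, which is a constant-factor approximation.

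The map $g$ is the gradient of a random polynomial that is small on $\mathcal S^\perp$. Near $\mathcal S^\perp$, this gradient tends to point along $\mathcal S$, and a random slice of dimension $k+2$ contains suitable points. The proof shows that a direction is located to the accuracy at which it affects $G$. For this reason, no eigenvalue gap or identifiability is needed.

### 3.3 An estimator using moments of all orders

**Assumption 1.** Known weights $c_j\ge0$ satisfy $c_j\,{\rm E}\|Y\|^{2j}\le1/j!$ for all $j\ge1$. Terms with $c_j=0$ are omitted.

The criterion is $G=\sum_{j\ge1}c_jG_j$. Here are three choices of weights.

- If $\|Y\|\le\sigma$, take $c_j=1/(j!\,\sigma^{2j})$. Then $4G(Q)$ is the Hilbert–Schmidt independence criterion [8] between $QY$ and $X$, with kernel $\exp(y^{\mathsf T}y'/\sigma^2)$.
- If ${\rm E}e^{\|Y\|/\sigma}\le2$, take $c_j=1/\{j!\,(2j)!\,\sigma^{2j}\}$.
- For heavy-tailed responses, use finitely many nonzero weights.

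Let $D$ be the least positive integer with $(D+1)!\ge n$. Let $G_n$ be (2) with $y_l=Y_l$ and $K_j(l,l')=c_j\langle\zeta_l,\zeta_{l'}\rangle/n^2$. Run Algorithm 1 with failure probability $1/n$ at the levels $2^s/n$, for $s=0,\dots,\lceil\log_2n\rceil$. Let $\hat{\mathcal S}$ be the first output, or $\{0\}$ if there is none.

**Theorem 2.** *Suppose Assumption 1 holds and $n\ge2$. For each $\alpha\in(0,1)$, with probability at least $1-\alpha-1/n$,*
$$G(6^{-k}Q_{\hat{\mathcal S}})\le8\min_{\dim\mathcal S\le k}G(Q_{\mathcal S})+\frac{42}{\alpha n}.$$
*For fixed $k$, the estimator uses $O(n^3)+n^{2+o(1)}r$ operations.*

The theorem covers discrete responses, non-unique material subspaces and models that hold only approximately. Under (1), the minimum is zero. If in addition $G(6^{-k}Q_{\mathcal S})\ge\kappa\,{\rm dist}^2(\mathcal S,\mathcal M)$ for all $k$-dimensional $\mathcal S$, then the squared error is at most $42/(\alpha n\kappa)$.

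## 4. Minimax Optimality with Many Responses

When every response has variance of order one, the weights in Assumption 1 are at most of order $r^{-j}$. Theorem 2 then needs about $r^j$ observations to control dependence of order $j$. This section reduces the requirement to $r^{\lceil j/2\rceil}$.

From now on, $k$ and $D$ are fixed and $n\ge\max(r,3)$. Constants $C$ depend only on $k$, $D$ and the constant $L$ below.

**Assumption 2.** For a known constant $L$:

(a) $({\rm E}|v^{\mathsf T}Y|^q)^{1/q}\le Lq$ for all unit vectors $v$ and all $q\ge2$.

(b) ${\rm E}\langle U,Y^{\otimes j}\rangle^2\le L^{2j}r^{(j-1)/2}\|U\|^2$ for all tensors $U$ and all odd $j$ with $3\le j<D$.

Part (b) is vacuous for $D\le3$. Both parts hold if, given $X$, the response has uniformly bounded mean and Poincaré constant (Section 7.4). Heteroskedastic normal models with bounded means and covariances are an example.

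### 4.1 Screening

We first find a small subspace that contains a nearly optimal solution. Take a subspace $\mathcal U$, a projection $R$ and integers $0\le i\le j$. Put $m=j-i$ and $\chi=(P_{\mathcal U}Y)^{\otimes i}\in\mathcal U^{\otimes i}$. Define
$$\rho=\rho_{ij}(\mathcal U,R)={\rm E}\{\chi\chi'^{\mathsf T}(Y^{\mathsf T}RY')^m\langle\zeta,\zeta'\rangle\}.$$
For $m\ge1$ and a matrix $\Theta\succeq0$ on $\mathcal U^{\otimes i}$, define
$$B={\rm E}\{(\chi^{\mathsf T}\Theta\chi')(Y^{\mathsf T}RY')^{m-1}\langle\zeta,\zeta'\rangle\,RYY'^{\mathsf T}R\}.$$

Split the sample into equal blocks, with two fresh blocks for every estimate below. We obtain $\hat\rho$ or $\hat B$ by averaging over all pairs with one member from each block and then symmetrizing. Put $\eta_j=r^{\lceil j/2\rceil}(\log n)^{C_1}/n$.

**Algorithm 2 (screening).** Start with $\mathcal W=\{0\}$, and perform rounds $i=0,\dots,D-1$. In round $i$, let $\mathcal W_i$ be the value of $\mathcal W$ at the start of the round, and let $d_i=\dim\mathcal W_i^{\otimes i}$, with $d_0=1$. For each $j=i+1,\dots,D$, repeat the following steps $\lceil C_0d_i\log n\rceil$ times, unless $\mathcal W=\mathbb R^r$.

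1. With $\mathcal U=\mathcal W_i$ and $R=Q_{\mathcal W}$, compute $\hat\rho$ and set $\Theta=(\hat\rho+\eta_jI)^{-1}$.
2. Compute $\hat B$. Add to $\mathcal W$ the unit vector $b\perp\mathcal W$ that maximizes $b^{\mathsf T}\hat Bb$.

Return the final subspace $\mathcal W=\mathcal W_D$.

If the blocks are empty, or if a matrix that should be positive definite is not, the whole procedure returns $\{0\}$.

**Lemma 2.** *Suppose Assumption 2 holds. For suitable constants $C_0$ and $C_1$, we have $\dim\mathcal W\le(\log n)^C$. With probability at least $1-1/\log n$, every $\mathcal S$ of dimension at most $k$ and every $j\le D$ satisfy*
$$G_j(Q_{P_{\mathcal W}\mathcal S})\le C\{G_j(Q_{\mathcal S})+r^{\lceil j/2\rceil}(\log n)^C/n\}.$$

So every candidate can be projected into one small subspace at little cost. Exhaustive search in $\mathcal W$ would still take superpolynomial time. We therefore apply Algorithm 1 inside $\mathcal W$, as detailed in Section 7.6.

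### 4.2 Upper and lower bounds

**Theorem 3.** *Suppose Assumption 2 holds, and let $G=\sum_{j\le D}r^{-\lceil j/2\rceil}G_j$. Screening followed by random slicing uses at most $n^2r(\log n)^C$ operations. It returns $\hat{\mathcal S}$ of dimension at most $k$ such that, with probability at least $1-3/\log n$,*
$$G(Q_{\hat{\mathcal S}})\le C\Big\{\min_{\dim\mathcal S\le k}G(Q_{\mathcal S})+\frac{(\log n)^C}{n}\Big\}.$$
*In particular, suppose that (1) holds with $\dim\mathcal M=k$ and that*
$$\sum_{j\le D}G_j(Q_{\mathcal S})\ge\kappa\,{\rm dist}^2(\mathcal S,\mathcal M)\quad\text{for all $k$-dimensional }\mathcal S. \tag{4}$$
*Then, on the same event,*
$${\rm dist}^2(\hat{\mathcal S},\mathcal M)\le\frac{r^{\lceil D/2\rceil}(\log n)^C}{n\kappa}.$$

No estimator can improve this rate by more than logarithmic factors, whatever its running time.

**Theorem 4.** *There are constants $c,r_0>0$, depending only on $k$ and $D$, with the following property. Let $r\ge r_0$ and $0<\kappa\le c\,r^{\lceil D/2\rceil-1}$. Let $X$ take $2k(k+1)$ values, with indicator features $\psi$. For every $k$-dimensional estimator $\hat{\mathcal S}$, there is a law with $Y\sim\mathcal N(0,I)$ that satisfies (1) and (4), under which*
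$$\Pr\Big[{\rm dist}^2(\hat{\mathcal S},\mathcal M)\ge c\min\Big\{1,\frac{r^{\lceil D/2\rceil}}{n\kappa}\Big\}\Big]\ge\frac12.$$

For $D\le2$, the minimax rate is therefore $r/(n\kappa)$ up to logarithms. For $D\ge3$, the hard instances in Theorem 4 have weak signals of lower order. When those signals are absent, the low-degree bound of [6] indicates that polynomial-time methods still need about $r^{D/2}$ observations.

## 5. Computational and Other Considerations

### 5.1 Separating $\mathcal S_1$ from $\mathcal S_2$

Once $\mathcal M$ has been estimated, the remaining problem has bounded dimension. Let $V_j=Y^{\otimes j}-Y'^{\otimes j}$, and define
$$F_{ij}={\rm E}\{Y^{\otimes i}\otimes V_j\otimes\psi(X)\},\qquad F^\circ_{ij}={\rm E}\{Y^{\otimes i}\otimes V_j\otimes\psi(X)1(X=X')\}.$$
For $\mathcal E\subseteq\mathcal S$, put
$$J(\mathcal E,\mathcal S)^2=\sum_{i,j=1}^Dr^{1-j}\big\{\|(P_{\mathcal E}^{\otimes i}\otimes Q_{\mathcal S}^{\otimes j})F_{ij}\|^2+\|(P_{\mathcal E}^{\otimes i}\otimes Q_{\mathcal E}^{\otimes j})F^\circ_{ij}\|^2\big\}.$$
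The first term is the moment restriction of [17] with polynomial test functions. The second measures violations of Condition 2 when $X$ is categorical, and it vanishes when $X$ is continuous. Conditions 1 and 2 give $J(\mathcal S_1,\mathcal M)=0$.

Let $\hat{\mathcal M}$ be a $k$-dimensional estimate of $\mathcal M$, and let $J_n$ be the sample version of $J$ from $n$ new pairs. Choose $\hat{\mathcal S}_1\subseteq\hat{\mathcal M}$ of dimension $u=\dim\mathcal S_1$ to minimize $J_n(\cdot,\hat{\mathcal M})$ to within $n^{-1/2}$. Since $J_n^2$ is a polynomial in $k^2$ variables, bisection with the routine of Section 7.2 does this.

**Corollary 1.** *Suppose Conditions 1 and 2 and Assumption 2(a) hold, and $u$ is known. Suppose that $J(\mathcal E,\mathcal M)^2\ge\kappa_1{\rm dist}^2(\mathcal E,\mathcal S_1)$ for all $u$-dimensional $\mathcal E\subseteq\mathcal M$. Then, with probability at least $1-\alpha$,*
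$${\rm dist}(\hat{\mathcal S}_1,\mathcal S_1)\le C(1+\kappa_1^{-1/2})\big\{{\rm dist}(\hat{\mathcal M},\mathcal M)+\sqrt{r/(\alpha n)}\big\}.$$

### 5.2 Dimension selection

The theory in [17] assumes known dimensions and leaves their estimation open. In the setting of Section 3.3, let $\hat k$ be the least $k\ge0$ for which Algorithm 1 gives an output at level $(\log n)/n$, with failure probability $1/n$. For $k=0$, the algorithm simply checks $G_n(I)$.

**Corollary 2.** *Fix a law that satisfies Assumption 1 with all $c_j>0$. Suppose $\psi$ is characteristic and $Y$ has a finite moment generating function near zero. Then $\hat k$ equals the material dimension with probability tending to one. If the material subspace is unique, the estimator of Theorem 2 computed with $\hat k$ is consistent for it.*

### 5.3 Growing material dimension

The following adapts the known connection between slice rank and vertex covers [3, 20].

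**Proposition 1.** *Fix $a,a'>0$. Suppose a randomized algorithm runs in time polynomial in $n$, $r$ and $k$ and returns a subspace of dimension at most $k$. Suppose it achieves $G_2(Q_{\hat{\mathcal S}})\le r^an^{-a'}$ with probability at least $2/3$ whenever the responses are binary, $X$ is categorical with indicator features, and the material dimension is at most $k$. Then NP = RP.*

## 6. Summary and Discussion

For bounded material dimension, the non-convexity of the semiparametric inner envelope does not prevent estimation in polynomial time. Under Assumption 2, it costs at most logarithmic factors in the rate.

Several limitations remain. The constants and the powers of $\log n$ grow quickly with $k$ and $D$, and we have not implemented the algorithms or studied rounding errors. We obtain rates, but not the semiparametric efficiency bound. For continuous $X$, Corollary 1 applies only when the unconditional moment restriction identifies $\mathcal S_1$. Finally, we select $k$ but not $u$.

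## 7. Proofs

### 7.1 Proof of Lemma 1

If $0\preceq A\preceq A'$, changing one slot at a time gives $A^{\otimes j}\preceq A'^{\otimes j}$. Independence clearly gives $Q_{\mathcal S}^{\otimes j}T_j=0$.

Conversely, let $p$ be a monomial, and apply the characteristic property to $f(X)={\rm E}\{p(Q_{\mathcal S}Y)\mid X\}-{\rm E}p(Q_{\mathcal S}Y)$. There are countably many monomials. So almost every conditional law of $Q_{\mathcal S}Y$ has the same moments as its marginal law, which is determined by its moments. ∎

### 7.2 Proof of Theorem 1

Let $H$ be distributed as $H_1$ and be independent of $g$.

**Lemma 3.** *Suppose $\dim\mathcal S\le k$ and $G(Q_{\mathcal S})\le\epsilon<G(I/2)$. With probability at least $9^{-D}/4$, there are $\lambda\in\mathbb C^{k+2}$ and a subspace $\mathcal S'$ such that*
$$\dim\mathcal S'=\dim\mathcal S,\qquad 0\ne g(H\lambda)\in\mathcal S'\subseteq\mathcal S+{\rm span}\{g(H\lambda)\},\qquad G(Q_{\mathcal S'}/6)\le\epsilon.$$

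*Proof.* Write $P=P_{\mathcal S}$, $Q=Q_{\mathcal S}$ and $\phi(z,x)=G(zQ+xP)$. This polynomial has nonnegative coefficients and no constant term. Hence $\phi(1/2,0)\le\epsilon/2$, while $\phi(1/2,1/2)>\epsilon$. Choose $x_*\in(0,1/2)$ with $\phi(1/2,x_*)=\epsilon$.

Since $\phi(1,0)\le\phi(1/2,x_*)$, the mean value theorem gives a point $(z,x)$ strictly between $(1,0)$ and $(1/2,x_*)$ at which
$$\partial_z\phi\le2x_*\,\partial_x\phi. \tag{5}$$
At this point $0<x<z$. Also $\partial_x\phi>0$ there, because $\phi$ depends on $x$ and has nonnegative coefficients.

*A Gaussian point in the slice.* Write $H=(h,\tilde H)$, where $\tilde H$ has $k+1$ columns. Choose a unit vector $v$ in the kernel of $P\tilde H$, as a measurable function of $P\tilde H$. Since $Q\tilde H$ is independent of $P\tilde H$, we have $\tilde Hv\sim\mathcal{CN}(0,Q)$, independently of $h$. Take $\lambda=(\sqrt x,\sqrt{z-x}\,v)$. Then
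$$t=H\lambda\sim\mathcal{CN}(0,A),\qquad A=zQ+xP.$$

*The gradient.* Abbreviate $g=g(t)$. Wick's formula gives
$${\rm E}\{(y_l^{\mathsf T}t)^{j-1}\overline{(y_{l'}^{\mathsf T}t)}^{\,j-1}\}=(j-1)!\,(y_l^{\mathsf T}Ay_{l'})^{j-1}.$$
The $\xi_j$ are independent and circularly symmetric, so
$$2\,{\rm E}gg^{\mathsf T}=\sum_jj\sum_{l,l'}K_j(l,l')(y_l^{\mathsf T}Ay_{l'})^{j-1}y_ly_{l'}^{\mathsf T}=\nabla G(A).$$
Thus $\partial_z\phi=2{\rm E}\|Qg\|^2$ and $\partial_x\phi=2{\rm E}\|Pg\|^2$.

Let $\Omega=\{\|Qg\|^2<4x_*\|Pg\|^2\}$. By (5),
$$2x_*{\rm E}\|Pg\|^2\le{\rm E}(4x_*\|Pg\|^2-\|Qg\|^2)\le4x_*({\rm E}\|Pg\|^4)^{1/2}\Pr(\Omega)^{1/2}.$$
Each coordinate of $Pg$ is a polynomial of degree at most $D$ in the Gaussian vector $(\xi,t)$. Such polynomials satisfy $\|f\|_{L_4}\le3^{D/2}\|f\|_{L_2}$ [9, Chapter 5]. Minkowski's inequality then gives $({\rm E}\|Pg\|^4)^{1/2}\le3^D{\rm E}\|Pg\|^2$. Hence $\Pr(\Omega)\ge9^{-D}/4$.

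*Exchanging one direction.* On $\Omega$, put $s=Pg/\|Pg\|$ and $b=Qg/\|Pg\|$, so that $\|b\|<2\sqrt{x_*}$. Let $\mathcal S'$ be spanned by $s+b$ and $\mathcal S\cap s^\perp$. For any $y$, the vector $Py+(s^{\mathsf T}y)b$ lies in $\mathcal S'$. Therefore
$$\|Q_{\mathcal S'}y\|^2\le(\|Qy\|+2\sqrt{x_*}\|Py\|)^2\le6(\|Qy\|^2/2+x_*\|Py\|^2).$$
Monotonicity gives $G(Q_{\mathcal S'}/6)\le\phi(1/2,x_*)=\epsilon$. ∎

**Success probability.** Suppose that after $m<k$ steps there are $\lambda_1,\dots,\lambda_m$ giving nonzero $g_1,\dots,g_m$, and a subspace $\mathcal S^{(m)}$ containing these vectors, such that
$$\dim\mathcal S^{(m)}\le k,\qquad G(6^{-m}Q_{\mathcal S^{(m)}})\le\epsilon.$$
This holds for $m=0$ by hypothesis. If $G(6^{-m}R_m/2)\le\epsilon$, step 3 succeeds at this $m$.

Otherwise, apply Lemma 3 to the vectors $6^{-m/2}R_my_l$ and the subspace $R_m\mathcal S^{(m)}$. Their criterion is $A\mapsto G(6^{-m}R_mAR_m)$. Their map (3) is $t\mapsto6^{-m/2}R_mg(6^{-m/2}R_mt)$, and the scalars can be absorbed into $\lambda_{m+1}$ and the length of $g_{m+1}$. The resulting $\mathcal S'$ lies in the range of $R_m$. Adding $g_1,\dots,g_m$ to it gives the same property at step $m+1$, with conditional probability at least $9^{-D}/4$.

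These existence events are semialgebraic in the Gaussian draws, so Fubini's theorem applies. At $m=k$, the subspace $\mathcal S^{(k)}$ is the span of $g_1,\dots,g_k$. One repetition therefore succeeds with probability at least $(4\cdot9^D)^{-k}$.

**Running time.** There are $\nu=2k(k+2)$ real unknowns. Put $q_0=1$, $\tilde g_m=q_{m-1}^Dg_m$ and $q_m=q_{m-1}\|\tilde g_m\|^2$. Then
$$q_mR_m=\|\tilde g_m\|^2q_{m-1}R_{m-1}-q_{m-1}\tilde g_m\tilde g_m^{\mathsf T}.$$
By induction, $q_m$ and $q_mR_m$ are polynomials of degree less than $(2D+1)^m$. Step 3 asks whether two polynomial inequalities have a common solution:
$$q_m>0,\qquad q_m^D\{G(6^{-k}R_m)-\epsilon\}\le0.$$
Their degrees are at most $D(2D+1)^k$, so they have $(2D)^{O(k^3)}$ coefficients. These can be computed from the vectors $q_mR_my_l$ in $(2D)^{O(k^3)}N^2r$ operations.

For a bounded number of polynomial inequalities of degree $\delta\ge2$ in $\nu$ variables, solvability can be decided in $\delta^{O(\nu)}$ operations. The same procedure expresses a solution through a root of one univariate polynomial [1, Chapter 13]. Multiplying by the number of repetitions gives the stated cost. ∎

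### 7.3 Proofs of Theorem 2 and Corollary 2

Let $\hat T_j$ be the sample mean of $Y^{\otimes j}\otimes\zeta$ for $j\le D$, and zero for $j>D$. Put $\Delta^2=\sum_jc_j\|\hat T_j-T_j\|^2$. Assumption 1 gives
$${\rm E}\Delta^2\le\frac{e-1}{n}+\frac{2}{(D+1)!}\le\frac4n,\qquad G(I)\le e-1.$$
By the triangle inequality,
$$|G_n(A)^{1/2}-G(A)^{1/2}|\le\Delta\qquad\text{for all }0\preceq A\preceq I. \tag{6}$$

Let $G^*$ and $G_n^*$ be the two minima over subspaces of dimension at most $k$. Then $G_n^*\le2G^*+2\Delta^2$. If $G_n^*\le1$, one of the levels lies between $G_n^*$ and $2G_n^*+1/n$. By Theorem 1 and (6), with probability at least $1-1/n$,
$$G(6^{-k}Q_{\hat{\mathcal S}})\le2(2G_n^*+1/n)+2\Delta^2\le8G^*+10\Delta^2+2/n.$$
If $G_n^*>1$, the last bound holds for every output, because $G(I)<2G_n^*$. Markov's inequality gives the oracle inequality.

All the $K_j$ are multiples of one Gram matrix, whose square root costs $O(n^3)$. Since $D=O(\log n/\log\log n)$, the factor $9^{kD}(2D)^{Ck^3}$ is $n^{o(1)}$. This proves Theorem 2.

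For the corollary, let $k_0$ be the material dimension. With probability tending to one, $\Delta^2\le(\log n)/n$, and the run at $k_0$ gives an output. An output at some $k<k_0$ would satisfy $G(6^{-k}Q_{\hat{\mathcal S}})\le4(\log n)/n$. By Lemma 1, however, $G(6^{-k}Q_{\mathcal S})$ is continuous and positive on the compact set of subspaces of dimension at most $k$. So this is impossible for large $n$. If $\mathcal M$ is unique, the same compactness argument at $k_0$ gives consistency. ∎

### 7.4 Concentration of the screening statistics

In Sections 7.4–7.6, $\ell$ denotes a quantity bounded by $(\log n)^C$. It may change from line to line.

For $2\le q\le C\log n$ and any projection $R$, Assumption 2(a) gives
$$\big\|\,\|Y\|\,\big\|_{L_q}\le Cq\sqrt r,\qquad\|Y^{\mathsf T}RY'\|_{L_q}\le Cq^2\sqrt r. \tag{7}$$
The second bound follows from the first by conditioning on $Y'$. In particular, $\|T_j\|^2\le Cr^{j/2}$. Moreover,
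$${\rm E}\langle U,Y^{\otimes j}\rangle^2\le Cr^{\lfloor j/2\rfloor}\|U\|^2\qquad(0\le j<D). \tag{8}$$
For odd $j$, this is Assumption 2. For even $j$, bound the operator norm of the second-moment matrix by its Euclidean norm, which is $\{{\rm E}(Y^{\mathsf T}Y')^{2j}\}^{1/2}$.

To verify the remark after Assumption 2, condition on $X$. A Poincaré inequality implies part (a) by exponential concentration. Let $a_j$ be the supremum of ${\rm E}\langle U,Y^{\otimes j}\rangle^2$ over symmetric unit tensors $U$. The Poincaré inequality bounds the variance by $Ca_{j-1}$. To bound the mean, write $\langle U,Y^{\otimes j}\rangle=\sum_hY_h\langle U_h,Y^{\otimes(j-1)}\rangle$ and apply Cauchy–Schwarz to each covariance. The squared mean is then at most $C(ra_{j-2}+a_{j-1})$. Induction gives $a_j\le Cr^{\lfloor j/2\rfloor}$.

**Lemma 4.** *Suppose $\dim\mathcal U\le\ell$ and the blocks have size at least $n/\ell$. Let $\eta>0$, $\Gamma=(\rho+\eta I)^{-1/2}$ and $\delta=r^{\lceil m/2\rceil}/(\eta n)$. Then*
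$${\rm E}\|\Gamma(\hat\rho-\rho)\Gamma\|^2\le\ell(\delta+\delta^2).$$
*If $m\ge1$ and $0\preceq\Theta\preceq2\Gamma^2$, then also*
$${\rm E}\|\hat B-B\|_{\rm op}^2\le\ell(\delta+\delta^2).$$
*The factors $\ell$ do not depend on $\eta$.*

*Proof.* Both matrices will be written as $ZZ^*$, where $Z={\rm E}(V\otimes\Phi)$ for a random vector $V$ and a Hilbert-valued $\Phi$. We view $Z$ as an operator into the space of $V$. Let $\Xi$ and $\Xi'$ be the errors of the two block means. The estimation error is the symmetric part of
$$\Xi Z^*+Z\Xi'^*+\Xi\Xi'^*.$$
Put $\Sigma={\rm E}(\|V\|^2\,\Phi\otimes\Phi)$. Since ${\rm E}\,\Xi^*\Xi\preceq\ell\Sigma/n$, every fixed operator $F$ satisfies
$${\rm E}\|\Xi F^*\|^2\le\ell\|\Sigma\|_{\rm op}\|F\|^2/n,\qquad{\rm E}\|\Xi\Xi'^*\|^2\le\ell\|\Sigma\|^2/n^2. \tag{9}$$

*The matrix $\rho$.* Take $V=\chi$ and $\Phi=(RY)^{\otimes m}\otimes\zeta$. The moments of $\|\chi\|$ up to order $C\log n$ have $L_q$ norms at most $\ell$. Hence (7) and Hölder's inequality give $\|\Sigma\|^2\le\ell r^m$. Also $\|\Gamma\|_{\rm op}^2\le1/\eta$ and $\|\Gamma Z\|^2\le\dim\mathcal U^{\otimes i}\le\ell$. Using (9) with $F=\Gamma Z$ proves the first claim.

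*The matrix $B$.* Now take
$$V=RY,\qquad\Phi=(RY)^{\otimes(m-1)}\otimes(\eta\Theta)^{1/2}\chi\otimes\zeta.$$
Then $ZZ^*=\eta B$, $\|Z\|^2=\eta\,{\rm tr}(\Theta\rho)\le\ell\eta$, and $\eta\Theta\preceq2I$. Put $\varrho=r^{\lceil m/2\rceil}$ and $q=\max(2,\log n)$. We have
$$\|\Sigma\|_{\rm op}\le\ell\varrho,\qquad{\rm tr}\,\Sigma\le\ell r^m,\qquad\big\|\,\|V'\|\langle\Phi,\Phi'\rangle\big\|_{L_{2q}}^2\le\ell r^m. \tag{10}$$
The last two bounds follow from (7). For the first, restrict to the event $\{\|Y\|^2\le\ell r,\ \|\chi\|^2\le\ell\}$. There, (8) gives the bound $\ell r^{1+\lfloor(m-1)/2\rfloor}=\ell\varrho$. For a suitable $\ell$, the complement contributes at most one, by (7) and $r\le n$.

By (9), the two linear error terms have second moment at most $\ell\varrho\eta/n$. It remains to prove that
$${\rm E}\|\Xi\Xi'^*\|_{\rm op}^2\le\ell\varrho^2/n^2. \tag{11}$$

We use the following inequality [22]. For independent centered $p_1\times p_2$ matrices $S_h$,
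$${\rm E}\Big\|\sum_hS_h\Big\|_{\rm op}^2\le C\log^2(p_1+p_2)\Big\{\Big\|\sum_h{\rm E}S_hS_h^{\mathsf T}\Big\|_{\rm op}+\Big\|\sum_h{\rm E}S_h^{\mathsf T}S_h\Big\|_{\rm op}+{\rm E}\max_h\|S_h\|_{\rm op}^2\Big\}.$$
Apply it to centered copies of $V(F\Phi)^{\mathsf T}$, where $F$ is fixed and has rank at most $r^D$. The two variance terms are controlled by
$$\|{\rm E}\|F\Phi\|^2VV^{\mathsf T}\|_{\rm op}\le C\|F\Phi\|_{L_4}^2\qquad\text{and}\qquad\|F\Sigma F^*\|_{\rm op}.$$
The expected maximum of $\|V\|^2\|F\Phi\|^2$ over a block is at most $n^{2/q}\ell r\|F\Phi\|_{L_{2q}}^2$. Since $r\le n$, we obtain
$${\rm E}\|\Xi F^*\|_{\rm op}^2\le\frac\ell n\big\{\|F\Sigma F^*\|_{\rm op}+\|F\Phi\|_{L_{2q}}^2\big\}. \tag{12}$$

First take $F=\Sigma_1^{1/2}$, where $\Sigma_1$ keeps the largest $r^m$ eigenvalues of $\Sigma$. Then
$$\|F\Phi\|^2\le{\rm E}(\|V'\|^2\langle\Phi,\Phi'\rangle^2\mid\Phi).$$
So (10) and (12) give ${\rm E}\|\Xi\Sigma_1\Xi^*\|_{\rm op}\le\ell\varrho^2/n$. Also $\|\Sigma-\Sigma_1\|_{\rm op}\le{\rm tr}\,\Sigma/r^m\le\ell$ and ${\rm E}\|\Xi\|^2\le\ell r^m/n$. Hence
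$${\rm E}\|\Xi\Sigma\Xi^*\|_{\rm op}\le\ell\varrho^2/n,$$
and the same holds for $\Xi'$.

Next condition on the second block and take $F=\Xi'$ in (12). Given $\Phi$, the vector $\Xi'\Phi$ is a centered average of copies of $V'\langle\Phi',\Phi\rangle$. The Marcinkiewicz–Zygmund inequality in Hilbert space, whose constant is $O(\sqrt q)$, and (10) bound its squared joint $L_{2q}$ norm by $\ell r^m/n$. Taking expectations in (12) proves (11). Dividing the errors by $\eta$ finishes the proof. ∎

### 7.5 Proof of Lemma 2

Round $i$ adds $O(d_i\log n)$ vectors. By induction, $\dim\mathcal W$ and the number of blocks are at most $\ell$, with bounds that do not depend on $C_1$. If the blocks are empty, then $n\le\ell$, and the lemma follows from $\|T_j\|^2\le Cr^{j/2}$.

Put $\theta=1/(2kD)$. Apply Lemma 4 conditionally on the earlier blocks, and then use Markov's inequality and a union bound. For large $C_1$, with probability at least $1-1/\log n$, every step satisfies
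$$\tfrac12(\rho+\eta_jI)\preceq\hat\rho+\eta_jI\preceq\tfrac32(\rho+\eta_jI),\qquad\|\hat B-B\|_{\rm op}\le\theta/6. \tag{13}$$
The rest of the proof is deterministic.

**Step 1: each inner loop reaches a regular state.** Fix $i<j$ and write $\rho(R)=\rho_{ij}(\mathcal W_i,R)$. Then $\rho(R)=ZZ^*$, where $Z=(P_{\mathcal W_i}^{\otimes i}\otimes R^{\otimes m})T_j$ is viewed as an operator into $\mathcal W_i^{\otimes i}$. In particular, $\rho(R)$ is monotone in $R$.

For a unit vector $b$ in the range of $R$, let $Z_b$ be $Z$ with one of its $m$ slots contracted against $b$. Let $\mathcal L$ be a subspace of that range with orthonormal basis $\{b_h\}$. Then
$$\rho(R)-\rho(R-bb^{\mathsf T})\succeq Z_bZ_b^*,\qquad\rho(R)-\rho(R-P_{\mathcal L})\preceq m\sum_hZ_{b_h}Z_{b_h}^*. \tag{14}$$
Indeed, $I-Q_{\mathcal L}^{\otimes m}$ lies between one of the commuting projections that apply $P_{\mathcal L}$ in a single slot and the sum of all $m$ of them. The choice of slot is irrelevant because $T_j$ is symmetric.

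Put
$$\mu(b)={\rm tr}\{(\rho(R)+\eta_jI)^{-1}Z_bZ_b^*\}.$$
Since $b^{\mathsf T}Bb={\rm tr}(\Theta Z_bZ_b^*)$, (13) gives $\tfrac23\mu(b)\le b^{\mathsf T}Bb\le2\mu(b)$.

If some $b$ has $\mu(b)>\theta$, the selected vector therefore has $\mu\ge\theta/6$. By (14) and concavity, $\log\det(\rho+\eta_jI)$ then falls by at least $\theta/6$. Its total range is at most $d_i\log(1+Cn)$. So for large $C_0$, the loop reaches a state $R$ with $\mu(b)\le\theta$ for all $b$. If $R$ becomes zero, this is trivially so.

In that state, $Z_bZ_b^*\preceq\theta\{\rho(R)+\eta_jI\}$. Given any $\mathcal S$ of dimension at most $k$, take $\mathcal L=R\mathcal S$ in (14). Since $mk\theta\le1/2$,
$$\rho(R)\preceq2\rho(R-P_{\mathcal L})+\eta_jI.$$
We also have $Q_{\mathcal W_{i+1}}\preceq R$ and $R-P_{\mathcal L}\preceq Q_{\mathcal W_i+\mathcal S}$. Hence
$$\rho(Q_{\mathcal W_{i+1}})\preceq2\rho(Q_{\mathcal W_i+\mathcal S})+\eta_jI. \tag{15}$$

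**Step 2: induction on the number of slots.** Fix $j$ and $\mathcal S$, and write $Q=Q_{\mathcal S}$. Define
$$a=\|Q^{\otimes j}T_j\|,\qquad a_i=\|(Q^{\otimes i}\otimes Q_{\mathcal W_{i+1}}^{\otimes(j-i)})T_j\|\quad(0\le i<j).$$
Expand $QP_{\mathcal W_i}=Q-QQ_{\mathcal W_i}$ in each of the first $i$ slots. For every projection $R\preceq Q_{\mathcal W_i}$, this gives
$$\big\|\big[\{(QP_{\mathcal W_i})^{\otimes i}-Q^{\otimes i}\}\otimes R^{\otimes(j-i)}\big]T_j\big\|\le\sum_{h<i}\binom ih a_h=:\bar a_i. \tag{16}$$
To see this, consider a term with exactly $h$ factors $Q$. Each of its other factors is a contraction times $Q_{\mathcal W_{h+1}}$, because $\mathcal W_{h+1}\subseteq\mathcal W_i$.

Multiply (15) on both sides by $Q^{\otimes i}$ and take traces. Then use (16) with $R=Q_{\mathcal W_{i+1}}$ and with $R=Q_{\mathcal W_i+\mathcal S}\preceq Q$. The result is
$$a_i\le\bar a_i+\sqrt2\,(a+\bar a_i)+\sqrt{d_i\eta_j}.$$
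Induction on $i$ gives $a_i^2\le C(a^2+\ell\eta_j)$ for all $i<j$.

**Step 3: projecting the candidate.** For every $y$,
$$\|Q_{P_{\mathcal W}\mathcal S}\,y\|^2\le\|y-P_{\mathcal W}P_{\mathcal S}y\|^2=\|Q_{\mathcal W}y\|^2+\|P_{\mathcal W}Qy\|^2.$$
Thus $Q_{P_{\mathcal W}\mathcal S}\preceq Q+Q_{\mathcal W}$. Expanding the tensor power gives
$$G_j(Q_{P_{\mathcal W}\mathcal S})\le a^2+\sum_{i<j}\binom ji a_i^2\le C(a^2+\ell\eta_j).\qquad∎$$

### 7.6 Proof of Theorem 3

Since $G(I)\le C$, the claim is trivial when $n\le\ell$. Otherwise, use fresh blocks to estimate $\rho_{ij}=\rho_{ij}(\mathcal W,Q_{\mathcal W})$ for $1\le i\le j\le D$. By Lemma 4, the first part of (13) holds for all these estimates with probability at least $1-1/\log n$, after increasing $C_1$ if necessary.

Let $\Pi_i$ project onto the symmetric tensors in $\mathcal W^{\otimes i}$. Both $\rho_{ij}$ and $\hat\rho_{ij}$ are supported there. For $0\preceq A\preceq P_{\mathcal W}$, define
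$$\tilde G(A)=\sum_{j\le D}r^{-\lceil j/2\rceil}\sum_{i=1}^j\binom ji{\rm tr}\{A^{\otimes i}(\hat\rho_{ij}+\eta_j\Pi_i)\}.$$
The same expression with $\rho_{ij}$ in place of $\hat\rho_{ij}+\eta_j\Pi_i$ equals $G^\circ(A):=G(Q_{\mathcal W}+A)-G(Q_{\mathcal W})$. Hence
$$\tfrac12G^\circ(A)\le\tilde G(A)\le\tfrac32G^\circ(A)+\ell/n. \tag{17}$$

By polarization, the symmetric tensors of order $i\le D$ are spanned by the $i$th powers of sums of at most $D$ basis vectors of $\mathcal W$, with repetition allowed. The matrices $\hat\rho_{ij}+\eta_j\Pi_i$ are positive semidefinite. So linear algebra puts $\tilde G$ in the form (2), with $N\le(\dim\mathcal W+1)^D\le\ell$.

Run Algorithm 1 inside $\mathcal W$ at the levels used in Section 3.3, and call the result $\hat{\mathcal S}$. Let $\tilde G^*$ be the minimum of $\tilde G(P_{\mathcal W}-P_{\mathcal S})$ over $\mathcal S\subseteq\mathcal W$ of dimension at most $k$. If $\tilde G^*\le1$, then with probability at least $1-1/n$,
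$$\tilde G(P_{\mathcal W}-P_{\hat{\mathcal S}})\le6^{kD}(2\tilde G^*+1/n).$$
For $\mathcal S\subseteq\mathcal W$, we have $G(Q_{\mathcal S})=G(Q_{\mathcal W})+G^\circ(P_{\mathcal W}-P_{\mathcal S})$. Therefore (17) gives
$$G(Q_{\hat{\mathcal S}})\le C\Big\{\min_{\mathcal S\subseteq\mathcal W,\ \dim\mathcal S\le k}G(Q_{\mathcal S})+\ell/n\Big\}.$$
If $\tilde G^*>1$, this follows from (17) and $G(I)\le C$.

Lemma 2 removes the restriction $\mathcal S\subseteq\mathcal W$, which proves the oracle inequality. Under (1) the minimum is zero, and (4) gives the bound on the distance.

There are at most $\ell$ screening steps. Each costs at most $n^2r\ell$ operations, since $r\le n$. Once the $\hat\rho_{ij}$ are computed, the final stage costs $\ell$ operations. ∎

### 7.7 Proof of Theorem 4

Put $m=\lceil D/2\rceil-1$. Let $a_1,\dots,a_k$ be orthonormal vectors orthogonal to $e_1,\dots,e_{k+1}$, and let $\mathcal M$ be their span. Let $X=(l,l',\tau)$ be uniform on $\{1,\dots,k\}\times\{1,\dots,k+1\}\times\{\pm1\}$. Given $X$, let $Y$ have density $1+\varepsilon\tau f(y)$ with respect to $\mathcal N(0,I)$, where $\varepsilon\le1/2$ and
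$$f(y)=\begin{cases}\sin(a_l^{\mathsf T}y),&D\text{ odd},\\ \sin(a_l^{\mathsf T}y)\sin(y_{l'}),&D\text{ even}.\end{cases}$$
Then $Y\sim\mathcal N(0,I)$. Integrating out $a_l^{\mathsf T}y$ shows that (1) holds.

**Identification.** Let $Q=Q_{\mathcal S}$ with $\dim\mathcal S=k$. Choose $l'$ with $\|Qe_{l'}\|^2\ge1/(k+1)$. Fix $l$ with $\beta=\|Qa_l\|>0$, and let $v$ and $\tilde v$ be the unit vectors along $Qa_l$ and $Qe_{l'}$.

The corresponding component of $T_D$ is a constant times $\varepsilon\,{\rm E}\{f(Y)Y^{\otimes D}\}$. Put $p(y)=v^{\mathsf T}y$ for odd $D$, and $p(y)=(v^{\mathsf T}y)(\tilde v^{\mathsf T}y)$ for even $D$. Test against $Q^{\otimes m}\otimes v$ or $Q^{\otimes m}\otimes v\otimes\tilde v$, each of which has norm $(r-k)^{m/2}$. This gives
$$\|Q^{\otimes D}{\rm E}\{f(Y)Y^{\otimes D}\}\|\ge(r-k)^{-m/2}\,{\rm E}\{f(Y)p(Y)\|QY\|^{2m}\}.$$

Gaussian integration by parts gives ${\rm E}(fp)=e^{-1/2}\beta$ for odd $D$. For even $D$, it gives
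$${\rm E}(fp)=e^{-1}\Big\{\beta\|Qe_{l'}\|+\frac{(a_l^{\mathsf T}Qe_{l'})^2}{\beta\|Qe_{l'}\|}\Big\}\ge c\beta.$$

Next, $\|{\rm E}(f\mid QY)\|_{L_2}\le C\beta$. For odd $D$, the conditional expectation is a multiple, at most one, of $\sin(a_l^{\mathsf T}QY)$. For even $D$, it is half the difference of the two terms
$$\exp\{-\|P_{\mathcal S}(a_l\mp e_{l'})\|^2/2\}\cos\{(a_l\mp e_{l'})^{\mathsf T}QY\}.$$
Their exponents differ by at most $2\beta$, because $a_l^{\mathsf T}P_{\mathcal S}e_{l'}=-a_l^{\mathsf T}Qe_{l'}$. Their cosines differ by at most $2|a_l^{\mathsf T}QY|$.

By Cauchy–Schwarz, replacing $\|QY\|^{2m}$ with $(r-k)^m$ therefore changes the expectation by at most $C\beta r^{m-1/2}$. Since $\sum_l\|Qa_l\|^2={\rm dist}^2(\mathcal S,\mathcal M)/2$, for $r\ge r_0$ we obtain
$$G_D(Q_{\mathcal S})\ge c_0\varepsilon^2r^m\,{\rm dist}^2(\mathcal S,\mathcal M).$$
Choose $\varepsilon$ so that $\kappa=c_0\varepsilon^2r^m$. Then (4) holds.

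**Testing.** Fix $a_2,\dots,a_k$ and one further unit vector $a_0$ orthogonal to them and to $e_1,\dots,e_{k+1}$. For $\delta\le1/2$, let $a_1=\sqrt{1-\delta^2}\,a_0+\delta w$. Here $w$ ranges over $e^{cr}$ unit vectors that are $1/2$-separated and orthogonal to the $2k+1$ fixed vectors.

The resulting subspaces are $\delta/2$-separated. All densities are at least $1/2$ and the sine is Lipschitz, so the Kullback–Leibler divergence between any two of the laws is at most $8\varepsilon^2\delta^2$. Fano's inequality [23] with $\delta^2=c\min\{1,r/(n\varepsilon^2)\}$ completes the proof. ∎

### 7.8 Proofs of Corollary 1 and Proposition 1

For the corollary, condition on $\hat{\mathcal M}$ and put $\delta={\rm dist}(\hat{\mathcal M},\mathcal M)$. After $P_{\hat{\mathcal M}}$ is applied to the first $i$ slots, the sample versions of $F_{ij}$ and $F_{ij}^\circ$ have mean squared error at most $Cr^j/n$. Hence
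$$\omega=\sup_{\mathcal E\subseteq\hat{\mathcal M}}|J_n(\mathcal E,\hat{\mathcal M})-J(\mathcal E,\hat{\mathcal M})|\quad\text{satisfies}\quad{\rm E}\omega^2\le Cr/n.$$

Contract the first $i$ slots of $F_{ij}$ or $F^\circ_{ij}$ against unit vectors. The result has squared norm at most $Cr^{j-1}$. For $j=1$, this follows from Cauchy–Schwarz and Assumption 2(a). For $j\ge2$, an independent copy and (7) give the bound $Cr^{j/2}$.

Rotating through the principal angles gives an orthogonal matrix $O$ with $O\mathcal M=\hat{\mathcal M}$ and $\|O-I\|_{\rm op}\le2\delta$. Change the projections in $J$ one slot at a time. The operators in the first $i$ slots have rank at most $2k$, so
$$|J(\mathcal E,\hat{\mathcal M})-J(O^{\mathsf T}\mathcal E,\mathcal M)|\le C\delta\qquad(\mathcal E\subseteq\hat{\mathcal M}).$$
Comparing $\hat{\mathcal S}_1$ with $O\mathcal S_1$ gives
$$J(O^{\mathsf T}\hat{\mathcal S}_1,\mathcal M)\le2\omega+n^{-1/2}+C\delta.$$
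The identification assumption, the bound ${\rm dist}(\hat{\mathcal S}_1,O^{\mathsf T}\hat{\mathcal S}_1)\le C\delta$ and Markov's inequality finish the proof.

For the proposition, take a graph with $r$ vertices and $s$ edges. Let $Y$ be uniform on $\{\pm1\}^r$. Choose an edge $\{h,h'\}$ uniformly and put $X=(\{h,h'\},Y_hY_{h'})$. The coordinates outside any vertex cover are independent of $X$. So a cover of size $k$ implies that the material dimension is at most $k$.

Conversely, for each edge, $T_2$ has the component $(e_he_{h'}^{\mathsf T}+e_{h'}e_h^{\mathsf T})/(4s)$. Thus, with $Q=Q_{\mathcal S}$,
$$G_2(Q)\ge Q_{hh}Q_{h'h'}/(8s^2).$$
If $G_2(Q)<1/\{8s^2(r+1)^2\}$, the vertices with $Q_{hh}<1/(r+1)$ form a cover. Since ${\rm tr}\,P_{\mathcal S}=\dim\mathcal S$, this cover has at most $\dim\mathcal S$ vertices. The assumed algorithm reaches this accuracy with $n$ polynomial in $r$. It therefore solves vertex cover in randomized polynomial time. ∎
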